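\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}
\newtheorem{cex}{Counterexample}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\prt}[1]{\smallskip\noindent\underline{\textbf{#1}}}

\title{\LARGE\bf The Exact Order of Polynomial Sublevel Set Approximation in the Hausdorff and Volume Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How fast can sublevel sets of polynomials of degree $d$ converge to a given sublevel set? Jones proved that one-sided $L^\infty$ and $L^1$ approximation of the defining function gives convergence in the Hausdorff and volume metrics, but gave no rate. We determine the best possible order for every continuous semialgebraic function on every compact semialgebraic domain in $\R^n$. For inner approximation in either metric, and for outer approximation in the Hausdorff metric, the optimal error is either eventually zero or $\exp(-\Theta(d^k))$ for an integer $1\le k\le 2n-2$. A finite recursion on a resolution of singularities gives $k$, and all $2n-2$ values occur. We also give a Sum-of-Squares (SOS) program on the ball that converges exponentially in both metrics, and we find the exponents of two Minkowski sums that arise in obstacle avoidance.
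\end{abstract}

\section{Introduction}

Obstacles, feasible regions and uncertainty sets are usually described by many inequalities, combined through unions, intersections and quantifiers. Replacing such a description by one polynomial inequality makes it much easier to use in a controller or planner. The cost of finding and using this inequality is governed by its degree. This paper determines how much accuracy a given degree can buy.

Polynomial approximations that converge in volume were constructed in~\cite{hls,dhl,las}. Jones~\cite[Thms.~1 and~2]{jones} isolated a general principle. If $J_d\ge V$ on a compact set $\Lambda$ and $J_d\to V$ in $L^\infty$, respectively $L^1$, then the strict sublevel sets of $J_d$ converge to those of $V$ in the Hausdorff, respectively volume, metric. These theorems are qualitative, and the outer approximations of~\cite{jones} are shown to converge only in volume.

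Rates are known for related SOS hierarchies. For volume computation, the doubly logarithmic rate of~\cite{kh} was improved to a negative power of the degree in~\cite{stl}. In~\cite{ury}, two compact basic semialgebraic sets are separated with a degree that is polynomial in the inverse of their distance. The optimal worst-case Positivstellensatz rates announced in~\cite{opt} are also algebraic.

Faster convergence is known for special sets. Analytic Jordan curves are approximated at a geometric rate by lemniscates~\cite{kos}. Newman's rational functions~\cite{new}, combined as in~\cite{brs}, represent an intersection of halfspaces with a degree logarithmic in the inverse margin~\cite{ks}, and lower bounds for two halfspaces appear in~\cite{she}. At the other extreme, Acquistapace, Andradas and Broglia~\cite{aab} decide when two semialgebraic sets can be separated exactly. To our knowledge, none of the literature determines the optimal order for general semialgebraic $\Lambda$ and $V$.

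Our main contribution, Theorem~\ref{thm:main}, does so with no convexity, connectedness or dimension assumption.
\begin{itemize}
\item The optimal inner error in the \textbf{Hausdorff metric}, and in the \textbf{volume metric}, is eventually zero or $\exp(-\Theta(d^k))$ for an integer $k$.
\item The same holds for \textbf{outer} approximation in the Hausdorff metric.
\item In each case the possible exponents in $\R^n$ are \textbf{exactly} $1,2,\dots,2n-2$.
\end{itemize}
No sharper analysis of the schemes in~\cite{jones} could give these orders. Already for a quadrant, polynomials satisfying the hypotheses used there converge at best algebraically (Counterexample~\ref{cex}). Theorem~\ref{thm:sos} gives a different SOS program that converges exponentially. Unlike the two theorems of~\cite{jones}, our results require semialgebraic sets; this covers every class of sets for which an SOS scheme is given there.

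Several ideas are borrowed. Our recursion is a quantitative refinement of the walls, shadows and counter-shadows of~\cite{aab}, and Lemma~\ref{lem:exact} is essentially one direction of their criterion. The construction for $k=1$ is that of~\cite{new,brs,ks}. Reading signs from a dominant monomial is familiar from patchworking and amoebas~\cite{viro,pur}, and our doubling estimate comes from~\cite{hay,ry}. What is new is the matching of upper and lower bounds across the scales $d^k,d^{k-2},d^{k-4},\dots$.

\subsection{Application to Obstacle Avoidance}

In configuration space an obstacle is enlarged to a Minkowski sum. A safe approximation must contain this sum, and its Hausdorff error is the clearance that the planner gives up. Example~\ref{ex:mink} shows that, for a disc-shaped vehicle, a loss of clearance $\eps$ requires degree $\Theta(\log(1/\eps))$ for a polygonal obstacle and $\Theta(\sqrt{\log(1/\eps)})$ for an elliptical one. Exponents above $2$ require a domain that is not a single intersection of polynomial inequalities, such as a union of boxes (Proposition~\ref{prop:basic} and Example~\ref{ex:all}).

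\section{Notation}

We write $\R_d[x]$ for the polynomials of degree at most $d$, $\mu$ for Lebesgue measure, and $B_r(z)$ for an open Euclidean ball. The volume metric is $D_V(X,Y)=\mu(X\triangle Y)$, and $D_H$ is the Hausdorff distance. Distances to the empty set are infinite. We put $[l]=\{1,\dots,l\}$ and use multi-index notation. The closed complex polydisc with centre $a$ and vector of radii $r$ is $\Delta(a,r)$, and exponentials of vectors are taken entrywise. The positive constants $c,C,\theta$ may change from line to line. They depend on the fixed geometric data, but never on $d$, on $L$, or on the approximating polynomial.

\section{Sublevel Set Approximation}

Let $\Lambda\subset\R^n$ be compact and semialgebraic, and let $V:\Lambda\to\R$ be continuous and semialgebraic. After subtracting the level from $V$, our targets are
\[
X=\{x\in\Lambda:V(x)<0\},\quad K=\{x\in\Lambda:V(x)\le0\}.
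\]
Every relatively open, respectively closed, semialgebraic subset of $\Lambda$ has this form. Put $X_J=\Lambda\cap\{J<0\}$ and $K_J=\Lambda\cap\{J\le0\}$, and define
\begin{align*}
E_H(d)&=\inf\{D_H(X_J,X):J\in\R_d[x],\ X_J\subseteq X\},\\
E_V(d)&=\inf\{D_V(X_J,X):J\in\R_d[x],\ X_J\subseteq X\},\\
E_O(d)&=\inf\{D_H(K_J,K):J\in\R_d[x],\ K_J\supseteq K\}.
\end{align*}

\begin{thm}\label{thm:main}
Let $E$ be one of $E_H,E_V,E_O$, with nonempty target set. Either $E(d)=0$ for all large $d$, or there are an integer $1\le k\le2n-2$ and $c,C>0$ such that
\begin{equation}\label{eq:main}
e^{-Cd^k}\le E(d)\le e^{-cd^k}\quad\text{for all large }d.
\end{equation}
For each of the three errors, every integer $1\le k\le 2n-2$ occurs with $\Lambda$ a finite union of boxes in $\R^n$.
\end{thm}

We write $k=\infty$ for the first alternative. The exponents are given by Eqs.~\eqref{eq:kH}--\eqref{eq:kV}, in terms of an index that we now define. The last assertion is proved in Example~\ref{ex:all}.

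\subsection{The Index of a Pair of Sets}

Let $A,B\subset\R^n$ be disjoint bounded semialgebraic sets. Call their points \emph{labelled}, with label $f=-1$ on $A$ and $f=1$ on $B$. Let $Z\subseteq\R^n$ be an irreducible algebraic set of dimension $m\ge1$, with complexification $Z_\C$.

Choose any $G\in\R[x]$, not identically zero on $Z$, that vanishes on the singular locus of $Z_\C$ and on the boundaries in $Z$ of $A\cap Z$ and $B\cap Z$. Each connected component of $Z^\circ=Z\setminus\{G=0\}$ lies in $A$, lies in $B$, or is unlabelled.

Apply Theorem~\ref{thm:res} to the closure of $Z_\C$ in $(\mathbb P^1)^n$. This gives a smooth projective variety over $\R$ in which the complement of $Z_\C\setminus\{G=0\}$ is a simple normal crossing divisor. We call its components $W_i$ \emph{walls}. Blowing up their intersections in order of increasing dimension, if necessary, makes every $W_I=\bigcap_{i\in I}W_i$ empty or irreducible over $\R$.

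Now remove the section by a positive definite quadric and the hypersurfaces $x_i^2+1=0$. None of them has a real point. What remains is a smooth affine variety $\U\subset\C^N$ whose real locus $M$ is compact, and $M\setminus\bigcup_iW_i=Z^\circ$. From now on walls are taken in $\U$, and $W_\emptyset=\U$.

We include $1/(1+x_i^2)$ and $x_i/(1+x_i^2)$ among the coordinates $w$ of $\U$. Thus, for $J\in\R_d[x]$,
\begin{equation}\label{eq:F}
F=J\Big/\prod_{i=1}^n(1+x_i^2)^d
\end{equation}
is a polynomial of degree at most $nd$ in $w$. Conversely $w$ is regular on $Z^\circ$, so $w=\mathbf a(x)/b(x)$ there, with polynomial $\mathbf a,b$ and $b>0$ on $Z^\circ$.

Let $\rho_i$ be the sum of the squares of real generators of the ideal of $W_i$, scaled so that $\rho_i\le1$ on $M$. Put $h_i=-\log\rho_i$. On $M$, the functions $\prod_i\rho_i$ and $G/\prod_i(1+x_i^2)^{1+\deg G}$ have the same zeros. By Lemma~\ref{lem:loj}, at labelled points of $Z^\circ$ and for $L\ge1$,
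\begin{equation}\label{eq:depth}
\begin{aligned}
|G|\ge e^{-L}&\ \Longrightarrow\ \max_ih_i\le CL,\quad b\ge e^{-CL},\\
\max_ih_i\le L&\ \Longrightarrow\ |G|\ge e^{-CL}.
\end{aligned}
\end{equation}

For $p\in\U$ let $I(p)=\{i:p\in W_i\}$. Choose polynomials $y_i$, $i\in I(p)$, that vanish on $W_i$ and are local equations for it. Complete them by affine functions to $m$ coordinates $y$ centred at $p$, all real if $p\in M$. After scaling, $y$ identifies a neighbourhood of $p$ with the polydisc of radius $8$, in which the walls are exactly $y_i=0$, $i\in I(p)$.

For $p\in M$ let $U_p$ be the real unit cube of this chart. For $i\in I(p)$ we have $y_i^2\le C\rho_i$ on $M$ and $y_i^2\ge c\rho_i$ on $U_p$. The other $\rho_i$ are bounded below on $U_p$. The signs of the $y_i$, $i\in I(p)$, divide the real chart into \emph{orthants}, each of which is unlabelled or has a constant label.

A vector $\chi\in\{0,1\}^{I(p)}$ is \emph{admissible at} $p\in M$ if $fy^\chi$ has the same sign on all labelled orthants. A set $I$ is a \emph{face} if $I=I(p)$ for some $p\in M$, or equivalently if $W_I\cap M\ne\emptyset$. For a face, $W_I$ is smooth, irreducible over $\R$ and has a real point, so its set of complex points is connected. A \emph{position} is a pair $(I,\chi)$ with $I$ a face and $\chi\in\{0,1\}^I$.

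\begin{defn}\label{def:index}
The index $\iota(I,\chi)$ is given by the first of the following rules that applies.
\begin{enumerate}
\item It is $0$ if $\chi$ is inadmissible at some $p\in M$ with $I(p)=I$.
\item It is $1$ if no extension of $\chi$ is admissible at some $p\in M\cap W_I$.
\item Otherwise, with $\min\emptyset=\infty$,
\[
\iota(I,\chi)=2+\min_{\text{faces }I'\supsetneq I}\ \max_{\chi'|_I=\chi}\iota(I',\chi').
\]
\end{enumerate}
We write $\iota(Z;A,B)$ for the index of the empty position, and set it to $\infty$ if $Z$ is a point.
\end{defn}

Everything below holds for any choice of $G$ and of the resolution. We will use one observation twice. Suppose $\iota(I,\chi)\ge1$, $p\in M\cap W_I$ and $\sigma\in\{\pm1\}^{I(p)\setminus I}$. The orthants at $p$ that have signs $\sigma$ outside $I$ are all adjacent to a point $q$ with $I(q)=I$. Hence
\begin{equation}\label{eq:obs}
fy^\chi\text{ has one sign }\eps_\sigma\text{ on those that are labelled.}
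\end{equation}

\begin{lem}\label{lem:range}
We have $\iota(Z;A,B)\in\{1,\dots,2m-2\}\cup\{\infty\}$. If it is finite, both labels occur on $Z^\circ$.
\end{lem}
\begin{proof}
The index is nonzero because labels are locally constant on $Z^\circ$. If $\dim W_I=0$, then $W_I$ is one point and $\iota(I,\chi)\in\{0,\infty\}$. If $\dim W_I=1$ and $\iota(I,\chi)\ne0$, then \eqref{eq:obs} involves at most two signs, so every point of $M\cap W_I$ has an admissible extension. The index is then $\infty$. By induction, a finite index is at most $2\dim W_I-2$ when $\dim W_I\ge1$. If at most one label occurs, the zero vector is admissible everywhere and the index is $\infty$.
\end{proof}

\subsection{The Lower Bound}

Let $F$ be a polynomial of degree at most $nd$ in $w$, with $d\ge1$, that is not identically zero on $\U$. Expand $F=\sum_\beta c_\beta y^\beta$ in the chart at $p$ and put
\[
\tau_p(t)=\max_\beta\big(\log|c_\beta|-\beta\cdot t\big),\qquad t\in[0,\infty)^m.
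\]
When $I\subseteq I(p)$, we extend vectors in $[0,\infty)^I$ by zeros.

\begin{lem}\label{lem:trop}
The following hold with constants independent of $F$, $d$ and $t$.
\begin{enumerate}
\item On $\Delta(0,e^{1-t})$ we have $|F|\le e^{\tau_p(t)+Cd}$. Hence
\begin{equation}\label{eq:coef}
|c_\beta|e^{-\beta\cdot t}\le e^{\tau_p(t)+Cd-|\beta|}.
\end{equation}
\item If $I$ is a face and $p,q\in W_I$, then $|\tau_p(t)-\tau_q(t)|\le Cd$ for all $t\in[0,\infty)^I$.
\end{enumerate}
\end{lem}
\begin{proof}
A disc in a complex line of the chart lies on an irreducible algebraic curve in $\U$, whose degree is bounded independently of the line. By B\'ezout's theorem, $F$ is constant on the disc or takes each value there at most $Cd$ times. Apply Theorem~\ref{thm:val} on the lines through $a$. Whenever $\Delta(a,2r)$ lies in the chart and $0<\lambda<1$, we get
\begin{equation}\label{eq:double}
\sup_{\Delta(a,r)}|F|\le e^{C(\lambda)d}\sup_{\Delta(a,\lambda r)}|F|.
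\end{equation}
Summing the series gives $|F|\le Ce^{\tau_p(t)}$ on $\Delta(0,e^{-1-t})$. With \eqref{eq:double} and Cauchy's estimates this proves the first claim. It also shows that $\tau_p(t)$ is within $Cd$ of $\log\sup_{\Delta(0,e^{-t})}|F|$.

The second claim defines an equivalence relation on the connected set $W_I$. It therefore suffices to treat $q$ with coordinates $a\in\Delta(0,1/2)$ in the chart at $p$. We indicate charts by subscripts. The two local equations of $W_i$ differ by a unit, and $a_i=0$ for $i\in I$. So there is $\lambda>0$, independent of $t\in[0,\infty)^I$, such that
\begin{align*}
\Delta_q(0,\lambda e^{-t})&\subseteq\Delta_p(0,e^{-t})\subseteq\Delta_p(a,2e^{-t}),\\
\Delta_p(a,\lambda e^{-t})&\subseteq\Delta_q(0,e^{-t}).
\end{align*}
Applying \eqref{eq:double} once in each chart gives the two inequalities.
\end{proof}

\begin{prop}\label{prop:lower}
Suppose $k=\iota(Z;A,B)<\infty$. For every $d\ge1$ and every $J\in\R_d[x]$ not identically zero on $Z$, there is a labelled $z\in Z$ with $|G(z)|\ge e^{-Cd^k}$ such that all points of $Z\cap B_{\exp(-Cd^k)}(z)$ have the label of $z$ and satisfy $fJ<0$.
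\end{prop}
\begin{proof}
Define $F$ by \eqref{eq:F}. For each face $I$ fix $p_I\in M$ with $I(p_I)=I$. For each position of index $0$ or $1$ fix a point witnessing this in Definition~\ref{def:index}. Only these finitely many charts are used.

By \eqref{eq:coef}, each $\tau_p$ is the maximum of the terms with $|\beta|\le\hat d$, where $\hat d=Cd$ and $C\ge1$. So $\tau_p$ is $\hat d$-Lipschitz for the maximum norm. On each half-line parallel to a coordinate axis it is convex with integer slopes and has at most $\hat d$ breakpoints. For a large constant $H$ put
\[
L_j=(Hd)^j,\qquad R_j=L_j/(4m\hat d).
\]
Until $H$ is fixed in Part 3, the constants do not depend on it.

\prt{Part 1 of proof: choosing the scales.} We build a face $I$ and vectors $t\in[0,\infty)^I$ and $\alpha\in\mathbb Z_{\ge0}^I$, starting from $I=\emptyset$. Let $j$ be the index of the current position $(I,\alpha\bmod2)$.

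If $j\ge2$, take a face $I'$ attaining the minimum in Definition~\ref{def:index}. Choose the new entries $t_i\in[L_j,2L_j]$, $i\in I'\setminus I$, so that $\tau_{p_{I'}}$ is affine on each segment $t+[-R_j,R_j]e_i$, $i\in I'\setminus I$. By Fubini's theorem the excluded choices form a fraction at most $2m\hat dR_j/L_j=1/2$ of the cube, so this is possible. Let $-\alpha_i$ be the slope on the segment and put $r_i=R_j$. The new position has index at most $j-2$, and we repeat.

If $j\le1$, let $p$ be the witness of the position and stop. When $j=1$, choose all remaining entries of $t$ in the chart at $p$ by the same rule, using $\tau_p$, $L_1$ and $R_1$. This also defines their $\alpha_i$ and $r_i$. When $j=0$, set the remaining entries of $t$ to zero. In both cases $\alpha|_{I(p)}\bmod2$ is inadmissible at $p$.

\prt{Part 2 of proof: the slopes persist.} Suppose $t_i$ was chosen at a step of index $j\ge2$, which produced the face $I'$ and the vector $t'$. All later entries are at most $2L_{j-2}$. By the Lipschitz bound and Lemma~\ref{lem:trop}, for $|s|\le r_i$ and large $H$,
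\[
|\tau_p(t+se_i)-\tau_{p_{I'}}(t'+se_i)|\le CdL_{j-2}\le r_i/4.
\]
Write $\tau=\tau_p(t)$. It follows that
\[
\tau_p(t\pm r_ie_i)\le\tau\mp\alpha_ir_i+r_i/2.
\]
This also holds for entries chosen at a step of index $1$. Hence, whenever $\alpha_i$ is defined and $\beta_i\ne\alpha_i$,
\begin{equation}\label{eq:dom}
|c_\beta|e^{-\beta\cdot t}\le e^{\tau-r_i|\beta_i-\alpha_i|/2}.
\end{equation}

\prt{Part 3 of proof: one term determines the sign.} Suppose we stopped at index $1$. Then all $\alpha_i$ are defined and $r_i\ge cH$. By \eqref{eq:dom}, at the points with $|y_i|=e^{-t_i}$ the term $c_\alpha y^\alpha$ has modulus $e^\tau$. For large $H$ the moduli of the other terms sum to at most $e^\tau/2$.

Suppose we stopped at index $0$. Then $I=I(p)$ and all $r_i\ge cH^2d$. Let $y'$ denote the remaining coordinates, and write the sum of the terms with $\beta|_I=\alpha$ as $e^{\tau+\alpha\cdot t}u(y')y_I^\alpha$. By \eqref{eq:dom}, $u$ has a coefficient of modulus one. By \eqref{eq:coef}, $|u|\le e^{Cd}$ on $\Delta(0,2)$. The two-constants theorem, applied in one variable at a time, gives
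\[
1\le\sup_{\Delta(0,1)}|u|\le\Big(\sup_{[-1,1]^{m-|I|}}|u|\Big)^{\theta}\Big(\sup_{\Delta(0,2)}|u|\Big)^{1-\theta}.
\]
So $|u(y')|\ge e^{-Cd}$ at some point $y'$ of the real unit cube. Take $|y_i|=e^{-t_i}$ for $i\in I$. The geometric mean of \eqref{eq:coef} and \eqref{eq:dom} bounds the sum of all other terms by $e^{\tau+Cd-cH^2d}$. For large $H$ this is less than half the main term.

Fix such an $H$. In both cases we have one point in each orthant $\sigma\in\{\pm1\}^{I(p)}$ at which $|F|\ge e^{\tau-Cd}$ and $F$ has sign $\eps\sigma^{\alpha|_{I(p)}}$, with $\eps$ independent of $\sigma$. By inadmissibility, one of these points $z$ is labelled and has $fF<0$.

Since $t_i\le2L_k$, Eq.~\eqref{eq:depth} gives $|G(z)|,b(z)\ge e^{-Cd^k}$. By Lemma~\ref{lem:trop} and Cauchy's estimates, neither the sign of $F$ nor the orthant changes when each $y_i$ moves by at most $e^{-t_i-Cd}$. Finally, $w=\mathbf a/b$ is $e^{Cd^k}$-Lipschitz on a ball of radius $e^{-Cd^k}$ about $z$. Enlarging $C$ completes the proof.
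\end{proof}

\subsection{The Upper Bound}

We use the rational functions $S_\ell$ and $\Theta_\kappa$ of Lemma~\ref{lem:rat}, with $\eta=1/(4m)$, and the following way of gluing local functions.

For each face $I$, cover $M\cap W_I$ by finitely many balls $B_{r_\nu}(p_\nu)\subset\R^N$ with $p_\nu\in M\cap W_I$ and $M\cap B_{2r_\nu}(p_\nu)\subseteq U_{p_\nu}$. By compactness there is $h_*$ such that $\{h_i\ge h_*\text{ for all }i\in I\}\subseteq M$ is covered by these balls when $I$ is a face, and is empty otherwise. Put $\varphi_\nu=(1+\|w-p_\nu\|^2/r_\nu^2)^{-1}$. It is at least $1/2$ on the smaller ball and at most $1/5$ outside the larger one.

Consider a labelled point with $h_i\ge h_*$ for $i\in I$, and numbers $\omega>0$ and $\Gamma\ge2$. Suppose that at this point $|\Phi_\nu|\le\Gamma\omega$ for all $\nu$, and $f\Phi_\nu\ge\omega/\Gamma$ whenever the point lies in $U_{p_\nu}$. Then, for an integer $q=O(\log\Gamma)$ independent of the point,
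\begin{equation}\label{eq:glue}
f\sum_\nu\varphi_\nu^q\Phi_\nu\ge\Big(\frac{2^{-q}}{\Gamma}-C5^{-q}\Gamma\Big)\omega\ge\Gamma^{-C}\omega.
\end{equation}

Call a function on $\R^N$, depending on $d$, \emph{$j$-elementary} if it is formed by a bounded number of sums and products from the following: constants in $[-1,1]$, fixed polynomials, powers $\rho_i^q$ and $\varphi_\nu^q$ with $q\le Cd$, the functions $S_{2d}(\pm y_i)$, and the functions $\Theta_\kappa(\rho_i)$ with $\kappa\le d^{j-1}$.

\begin{lem}\label{lem:scales}
Let $1\le j<\infty$ be an integer with $\iota(I,\chi)\ge j$, and put $\omega=\prod_{i\in I}\rho_i^{\chi_i/2}$. For all large $d$ there is a $j$-elementary $\Phi$ such that $|\Phi|\le e^{Cd^j}\omega$ on $Z^\circ$, and $f\Phi\ge e^{-Cd^j}\omega$ at all labelled points of $Z^\circ$ with
\begin{equation}\label{eq:region}
h_i\ge h_*\ \ (i\in I),\qquad h_i\le2d^j\ \ (i\notin I).
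\end{equation}
\end{lem}
\begin{proof}
\prt{Part 1 of proof: $j=1$ and $j=2$.} Let $p\in M\cap W_I$. For $j=1$, take the signs from \eqref{eq:obs} and put
\[
\Phi_p=y^\chi\sum_\sigma\eps_\sigma\prod_{i\in I(p)\setminus I}S_{2d}(\sigma_iy_i).
\]
The products are nonnegative and sum to one. At a point of $U_p$ satisfying \eqref{eq:region} we have $|y_i|\ge ce^{-d}\ge2^{-2d}$ for $i\in I(p)\setminus I$. The product belonging to the actual signs is therefore at least $3/4$. If the point is labelled, $f\Phi_p\ge|y^\chi|/2$.

For $j=2$, take an extension $\chi'$ that is admissible at $p$, with sign $\eps$, and put
\[
\Phi_p=\eps y^{\chi'}\prod_{i\in I(p)\setminus I}\Theta_d(\rho_i)^{\chi'_i}.
\]
Using \eqref{eq:theta} in the second case, we see that in both cases \eqref{eq:glue} applies with $\Gamma=e^{Cd}$.

\prt{Part 2 of proof: from $j$ to $j+2$.} Suppose $\iota(I,\chi)\ge j+2$. Every face $I'\supseteq I$, including $I$ itself, carries an extension $\chi'$ of index at least $j$. Let $\Phi_{I'}$ be the function given by induction. Put $T=d^j$ and, for a large integer $H$,
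\begin{align*}
\Psi_{I'}&=\Phi_{I'}\prod_{i\in I'\setminus I}\Theta_{dT}(\rho_i)^{\chi'_i},\\
\pi_{I'}&=\Big(e^{-T|I'\setminus I|}\prod_{i\notin I'}\rho_i\Big)^{Hd},\qquad
\Phi=\sum_{I'\supseteq I}\pi_{I'}\Psi_{I'}.
\end{align*}
This function is $(j+2)$-elementary. By \eqref{eq:theta}, $|\Psi_{I'}|\le e^{C_1dT}\omega$ with $C_1$ independent of $H$. This gives the bound on $|\Phi|$.

Take a labelled point satisfying \eqref{eq:region} for $j+2$. Call $I'$ \emph{good} if $h_i\ge T/2$ for $i\in I'\setminus I$ and $h_i\le2T$ for $i\notin I'$. For good $I'$, induction and \eqref{eq:theta} give $f\Psi_{I'}\ge e^{-C_1dT}\omega$, after enlarging $C_1$.

For large $d$ the set $I^*=I\cup\{i:h_i\ge T\}$ is a face, and it is good. Moreover
\[
\pi_{I^*}=\exp\Big(-Hd\sum_{i\notin I}\min(h_i,T)\Big)\ge e^{-CHdT}.
\]
Every face that is not good has $\pi_{I'}\le e^{-HdT/2}\pi_{I^*}$. Taking $H>4C_1$ gives $f\Phi\ge\frac12\pi_{I^*}e^{-C_1dT}\omega$ for large $d$, as required.
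\end{proof}

\begin{lem}\label{lem:exact}
If $\iota(Z;A,B)=\infty$, there is a rational function $\Phi$, with denominator at least one on $\R^N$, such that $f\Phi\ge c\prod_i\rho_i^{m+1}$ at all labelled points of $Z^\circ$.
\end{lem}
\begin{proof}
For every ordering $\mathbf i=(i_1,\dots,i_s)$ of a face, choose recursively a vector $\chi^{\mathbf i}$ of infinite index that extends the vector chosen for $(i_1,\dots,i_{s-1})$. Define $\alpha^{\mathbf i}_{i_l}=2l+\chi^{\mathbf i}_{i_l}$, and $\alpha^{\mathbf i}_i=2m+2$ for all other walls. Put $\omega=\max_{\mathbf i}\rho^{\alpha^{\mathbf i}/2}$, which is at least $\prod_i\rho_i^{m+1}$. For $p\in M$ let
\[
\Phi_p=\sum_{\mathbf i\text{ ordering }I(p)}\eps_{\mathbf i}\prod_{i\in I(p)}y_i^{\alpha_i^{\mathbf i}}\prod_{i\notin I(p)}\rho_i^{m+1}.
\]
By admissibility we can choose the signs $\eps_{\mathbf i}$ so that each term has sign $f$ on the labelled orthants at $p$. Clearly $|\Phi_p|\le C\omega$ on $M$.

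Given any $\mathbf i$, order $I(p)$ by listing first its elements that occur in $\mathbf i$, in the same order. Call the result $\mathbf i'$. An element common to both either moves to an earlier place or keeps its whole initial segment. Hence $\alpha_i^{\mathbf i'}\le\alpha_i^{\mathbf i}$ for all $i\in I(p)$. It follows that $f\Phi_p\ge c\omega$ at labelled points of $U_p\cap Z^\circ$. Now apply \eqref{eq:glue} with $I=\emptyset$ and constant $\Gamma$.
\end{proof}

To combine different algebraic sets $Z$, we need these bounds to survive small displacements in $\R^n$. Fix a ball $\mathcal B$ containing the $1$-neighbourhood of $A\cup B$. For $1\le k\le\infty$ put $d_L=\lceil L^{1/k}\rceil$, so that $d_L=1$ when $k=\infty$.

\begin{defn}
A family of sets $\mathcal E_L\subseteq A\cup B$ is \emph{$k$-separable} if there is $C$ such that, for all large $L$, some $J\in\R[x]$ of degree at most $Cd_L$ satisfies $|J|\le1$ on $\mathcal B$ and
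\[
f(z)J(x)\ge e^{-Cd_LL}\quad\text{for }z\in\mathcal E_L,\ \|x-z\|\le e^{-CL}.
\]
\end{defn}

\begin{prop}\label{prop:upper}
Let $k\le\iota(Z;A,B)$ be a positive integer or $\infty$. Then the sets $\{z\in Z\cap(A\cup B):|G(z)|\ge e^{-L}\}$ are $k$-separable.
\end{prop}
\begin{proof}
If $Z$ is a point, use a constant. Otherwise, for finite $k$, apply Lemma~\ref{lem:scales} to the empty position with $j=k$ and with $d$ a large constant multiple of $d_L$. For $k=\infty$ apply Lemma~\ref{lem:exact}. By \eqref{eq:depth}, $f\Phi\ge e^{-CL}$ on the set in question.

By Lemma~\ref{lem:rat} and the definition of elementary functions, $\Phi$ is $e^{CL}$-Lipschitz on a fixed ball around $M$. Also $\Phi=P/Q$, where $P$ has degree at most $Cd_L$ and coefficients at most $e^{Cd_L}$, and $Q\ge e^{-Cd_LL}$ on $\R^N$.

Let $J=b^{\deg P}P(\mathbf a/b)$. If $\|x-z\|\le e^{-C'L}$ with $C'$ large, then $b(x)\ge e^{-CL}$ and $f(z)\Phi(\mathbf a(x)/b(x))\ge e^{-CL}$. Hence $f(z)J(x)\ge e^{-Cd_LL}$. Since $|J|\le e^{Cd_L}$ on $\mathcal B$, it remains only to rescale.
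\end{proof}

For a locally closed set $A$ write
\[
A_L=\{z\in A:\dist(z,\overline A\setminus A)\ge e^{-L}\}.
\]
In particular $A_L=A$ when $A$ is closed.

\begin{prop}\label{prop:patch}
Let $A$ and $B$ be locally closed. Suppose that for every irreducible algebraic set $Y$ there is a polynomial $G_Y$, not identically zero on $Y$, such that the labelled points of $Y$ with $|G_Y|\ge e^{-L}$ are $k$-separable. Then $A_L\cup B_L$ is $k$-separable.
\end{prop}
\begin{proof}
We show by Noetherian induction that $(A_L\cup B_L)\cap Z$ is $k$-separable for every algebraic set $Z$. The empty set is trivial. Let $Y$ be an irreducible component of $Z$. Multiply $G_Y$ by a polynomial that vanishes on the other components but not on $Y$, and scale the product $G$ so that $|G|\le1$ on $\mathcal B$. Put $Z'=Z\cap\{G=0\}\subsetneq Z$. By induction there is a polynomial $J_0$ for $(A_{2L}\cup B_{2L})\cap Z'$.

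Let $z\in A_L\cap Z$ with $|G(z)|\le e^{-HL}$. Lemma~\ref{lem:loj}, applied on $\overline A\cap Z$, gives $z'\in\overline A\cap Z'$ with $\|z-z'\|\le Ce^{-\theta HL}$. (If $\overline A\cap Z'$ is empty, no such $z$ exists for large $L$.) For a large constant $H$ we have $z'\in A_{2L}$, and $z$ lies within half the radius allowed for $J_0$. The same holds for $B$. Thus $J_0$ serves all relevant points with $|G|\le e^{-HL}$.

By hypothesis some $J_1$ serves those with $|G|\ge e^{-3HL}$. Choose $C_1$ so that both have margin $e^{-C_1d_LL}$ on radius $e^{-C_1L}$, and so that $G$ varies by at most $e^{-3HL}$ over that radius. Put
\[
J=\tfrac12\big(e^{-4qHL}J_0+G^{2q}J_1\big),
\]
where $q=O(d_L)$ is an integer with $e^{qHL}\ge2e^{C_1d_LL}$.

If $|G(z)|>e^{-HL}$, then $G(x)^{2q}\ge e^{-3qHL}$ and the second term is at least twice the first in modulus. If $|G(z)|<e^{-3HL}$, then $G(x)^{2q}\le e^{-5qHL}$ and the first is at least twice the second. In between, neither term has the wrong sign. In all cases $f(z)J(x)\ge e^{-Cd_LL}$.
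\end{proof}

\subsection{Approximation in the Hausdorff and Volume Metrics}

Take a stratification of $X$ into connected Nash manifolds~\cite[Ch.~9]{bcr}. The strata that are open in $X$ have dense union. Let $\mathcal Z$ be the finite set of their Zariski closures, which are irreducible. For $Z\in\mathcal Z$, let $X^Z$ be the union of the open strata with Zariski closure $Z$, minus the singular locus of $Z$. Then $X^Z$ is open in both $X$ and $Z$, and $\bigcup_ZX^Z$ is dense in $X$. Define
\begin{align}
k_H&=\min_{Z\in\mathcal Z}\iota(Z;X^Z,\Lambda\setminus X),\label{eq:kH}\\
k_O&=\min_{Z\text{ irreducible}}\iota(Z;K,\Lambda\setminus K),\label{eq:kO}\\
k_V&=\iota(\R^n;X,\Lambda\setminus X).\label{eq:kV}
\end{align}
If $\Lambda$ is the closure of its interior, then $\mathcal Z=\{\R^n\}$ and $k_H=k_V$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:range}, these numbers lie in $\{1,\dots,2n-2\}\cup\{\infty\}$. For each upper bound we produce error $Ce^{-\theta L}$ with degree $Cd_L$. For finite $k$ we then take $L=cd^k$, and for $k=\infty$ we let $L\to\infty$ at fixed degree. The lower bounds concern finite $k$, for which both labels occur on the minimizing $Z^\circ$.

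\prt{Part 1 of proof: inner Hausdorff error.} Put $B=\Lambda\setminus X$. For $Z\in\mathcal Z$, multiply its polynomial $G$ by a polynomial that is not identically zero on $Z$ and vanishes on every member of $\mathcal Z$ not containing $Z$. Call the product $\tilde G_Z$. The set $A=\bigcup_Z(X^Z\setminus\{\tilde G_Z=0\})$ is open and dense in $X$.

Let $Y$ be irreducible. At most one $Z\in\mathcal Z$ has both $Y\subseteq Z$ and $\tilde G_Z\not\equiv0$ on $Y$. The other members contribute to $A\cap Y$ only inside a proper algebraic subset of $Y$. So the hypothesis of Proposition~\ref{prop:patch} holds with $k=k_H$: use Proposition~\ref{prop:upper} for this $Z$, or the constant $1$ if there is none.

We obtain $J$ with $A_L\subseteq X_J\subseteq X$. The distance $D_H(A_L,X)$ is a semialgebraic function of $e^{-L}$. It tends to zero because $X$ is totally bounded, so it is at most $Ce^{-\theta L}$.

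Conversely, let $X_J\subseteq X$ and let $Z$ attain \eqref{eq:kH}. If $J$ vanishes on $Z$, then $X_J$ misses a fixed ball centred in $X^Z$. Otherwise take $z$ from Proposition~\ref{prop:lower}. Since $J\ge0$ on $B$, we have $z\in X^Z$. On the closure of $X^Z\cap Z^\circ$, the distance to $X\setminus Z$ vanishes only where $G=0$. So $\dist(z,X\setminus Z)\ge e^{-Cd^k}$ by Lemma~\ref{lem:loj}. Hence $X_J$ misses a ball of radius $e^{-Cd^k}$ about $z\in X$.

\prt{Part 2 of proof: outer Hausdorff error.} Put $A=K$ and $B=\Lambda\setminus K$. Propositions~\ref{prop:upper} and~\ref{prop:patch} give a polynomial that is negative on $K$ and positive on $B_L$. As $\overline B\setminus B\subseteq K$, its error is at most $e^{-L}$.

Conversely, let $K_J\supseteq K$ and let $Z$ attain \eqref{eq:kO}. If $J$ vanishes on $Z$, then $K_J$ contains a fixed point outside $K$. Otherwise the point $z$ of Proposition~\ref{prop:lower} lies in $K_J\setminus K$. Lemma~\ref{lem:loj}, applied on the closure of $B\cap Z^\circ$, gives $\dist(z,K)\ge e^{-Cd^k}$.

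\prt{Part 3 of proof: volume error.} Take the polynomial $G$ used in \eqref{eq:kV}, and put $A=X\setminus\{G=0\}$ and $B=\Lambda\setminus X$. An irreducible $Y\subseteq\{G=0\}$ misses $A$. For any other $Y$ we may use Proposition~\ref{prop:upper} for $\R^n$. So Proposition~\ref{prop:patch} gives $A_L\subseteq X_J\subseteq X$. Since $\overline A\setminus A\subseteq\{G=0\}$, we have $|G|\le Ce^{-L}$ on $X\setminus A_L$. This set has measure at most $Ce^{-\theta L}$.

Conversely, $J=0$ has error $\mu(X)>0$. For $J\ne0$, Proposition~\ref{prop:lower} gives a ball of radius $e^{-Cd^k}$ in $X\triangle X_J$.
\end{proof}

The recursion stops early on simple domains, such as a ball or a single box.

\begin{prop}\label{prop:basic}
If $\Lambda=\{g_1\ge0,\dots,g_s\ge0\}$ with polynomials $g_l$, then $k_O,k_V\in\{1,2,\infty\}$.
\end{prop}
\begin{proof}
On a given $Z$, discard the $g_l$ that vanish identically and make $G$ divisible by the others. In each chart they are units times monomials, whose exponents depend only on the walls. So the labelled orthants at $p$ form the empty set or a coset of the group $\mathcal H_{I(p)}\subseteq\{\pm1\}^{I(p)}$ of sign changes preserving these monomials. Regard the vectors $\chi$ as characters.

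Suppose the index exceeds $2$. Then each face $I'$ carries a vector $\xi$ of nonzero index. Let $\iota(I,\chi)\ne0$ and $I\subsetneq I'$. If no point $p$ with $I(p)=I'$ has a labelled orthant, every extension of $\chi$ to $I'$ has nonzero index. Otherwise $\chi$ and $\xi|_I$ are both admissible at a nearby point $q$ with $I(q)=I$ that has a labelled orthant. They therefore agree on $\mathcal H_I=\mathcal H_{I'}\cap\{\pm1\}^I$. So $\chi$ extends to a character agreeing with $\xi$ on $\mathcal H_{I'}$, and this extension has nonzero index. By descending induction on faces, every nonzero index is infinite.
\end{proof}

\section{Numerical Sublevel Set Approximation}

Let $\Lambda=\{\|x\|\le r\}$ and
\begin{equation}\label{eq:dnf}
V=\min_{1\le i\le m_1}\max_{1\le j\le m_2}g_{ij},\qquad g_{ij}\in\R[x].
\end{equation}
Every relatively open semialgebraic $X\subseteq\Lambda$ is the strict sublevel set of such a function~\cite[Thm.~2.7.2]{bcr}. For Minkowski sums and Pontryagin differences, finding it requires quantifier elimination.

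Let $\mathcal Q_d(q_1,\dots,q_l)$ consist of the polynomials $s_0+s\,(r^2-\|x\|^2)+\sum_is_iq_i$ with SOS multipliers of degree at most $d$. Instead of approximating $V$, we separate $\{V\le-\delta\}$ from $\{V\ge0\}$ by constraints of the type used in~\cite{ury}:
\begin{align}\label{opt}
&\min\ \delta\in\{1,2^{-1},\dots,2^{-d}\}\text{ such that }J\in\R_d[x],\\
&J\in\mathcal Q_d(g_{1j_1},\dots,g_{m_1j_{m_1}})\text{ for all }(j_i)\in[m_2]^{m_1},\nonumber\\
&-1-J\in\mathcal Q_d(-\delta-g_{i1},\dots,-\delta-g_{im_2})\text{ for all }i.\nonumber
\end{align}
For fixed $\delta$ this is a semidefinite feasibility problem. Feasibility is preserved when $\delta$ increases, so bisection solves Opt.~\eqref{opt} with $O(\log d)$ such problems.

\section{Convergence of the SOS Program}

\begin{thm}\label{thm:sos}
Let $V$ be given by \eqref{eq:dnf}, with $\emptyset\ne X\ne\Lambda$. For all large $d$, Opt.~\eqref{opt} is feasible, and every solution $J$ satisfies $X_J\subseteq X$ and
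\[
D_H(X_J,X)+D_V(X_J,X)+D_H(K_{-J},\Lambda\setminus X)\le e^{-cd}.
\]
In particular, $K_{-J}$ is an outer approximation of the closed set $\Lambda\setminus X$ that converges in the Hausdorff metric.
\end{thm}
\begin{proof}
The constraints imply $\{V\le-\delta\}\subseteq X_J\subseteq X$. By Lemma~\ref{lem:loj}, all three errors are $O(\delta^\theta)$. It therefore suffices to prove feasibility in degree $O(1+\log(1/\delta))$.

By~\cite{put} there is $\Gamma\ge2$ such that all $\Gamma\pm g_{ij}$ have the form $s_0+s\,(r^2-\|x\|^2)$ with $s_0,s$ SOS. Apply Lemma~\ref{lem:rat} with $\eta=1/(4m_1m_2)$ and $\ell=\lceil\log_2(4\Gamma/\delta)\rceil$, and put
\[
T(u)=S_\ell\big(-(u+\delta/2)/(2\Gamma)\big).
\]
Then $T\le\eta$ on $[0,\Gamma]$ and $1-T\le\eta$ on $[-\Gamma,-\delta]$. Scale the denominator $Q$ of $T$ so that $Q\ge4$ on $\R$. Then $QT$, $Q(1-T)$ and $Q-4$ are SOS.

Put $T_{ij}=T(g_{ij})$, $\Pi=\prod_{i,j}Q(g_{ij})$ and
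\[
J=\Pi\Big(\frac12-\sum_i\prod_jT_{ij}\Big).
\]
The polynomial $\Pi-4$ is SOS. So is $\Pi$ times any product of factors $T_{ij}$ or $1-T_{ij}$ with distinct index pairs. By telescoping, one minus a product of distinct $T_{ij}$ is a sum of such products. By Theorem~\ref{thm:ml} and the choice of $\Gamma$,
\begin{align*}
\Pi(\eta-T_{ij})&\in\mathcal Q_{C\ell}(g_{ij}),\\
\Pi(\eta-1+T_{ij})&\in\mathcal Q_{C\ell}(-\delta-g_{ij}).
\end{align*}
The first family of constraints now follows from the identity
\begin{align*}
J/\Pi={}&\tfrac12-m_1\eta+\sum_i(\eta-T_{ij_i})\\
&+\sum_iT_{ij_i}\Big(1-\prod_{j\ne j_i}T_{ij}\Big).
\end{align*}
Since $\frac12-m_2\eta\ge\frac14$, the second family follows from
\begin{align*}
-J/\Pi={}&\tfrac12-m_2\eta+\sum_{i'\ne i}\prod_jT_{i'j}+\sum_j(\eta-1+T_{ij})\\
&+\sum_j(1-T_{ij})\Big(1-\prod_{l<j}T_{il}\Big).
\end{align*}
All degrees are $O(\ell)$.
\end{proof}

By Theorem~\ref{thm:main}, this order is optimal among all polynomial sublevel sets whenever the corresponding exponent is $1$. We do not claim that Opt.~\eqref{opt} attains larger exponents.

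\section{Examples}

\begin{ex}[Every exponent occurs]\label{ex:all}\upshape
Fix $1\le r\le n-1$ and $k\in\{2r-1,2r\}$. Let $p_{l,a}\in\R^n$ have its first $l$ coordinates equal to $0$ and the others equal to $a$. For $T\subseteq\{0\}\cup[l]$, let $Q(l,a,T)$ be the box of all $x\in p_{l,a}+[-1,1]^n$ with $x_i\le0$ for $i\in[l]\cap T$ and $x_i\ge0$ for $i\in[l]\setminus T$. Let $\Lambda$ be the union of the following boxes:
\begin{itemize}
\item $Q(l,4,\emptyset)$ and $Q(l,4,\{l-1,l\})$, for $1\le l\le\lfloor k/2\rfloor$;
\item if $k=2r$, also $Q(r,8,\emptyset)$ and $Q(r,8,\{r\})$;
\item if $k=2r-1$, also $Q(r+1,4,T)$ for $T=\emptyset$, $\{r\}$, $\{r+1\}$ and $\{r-1,r,r+1\}$.
\end{itemize}
Exactly one box has $0\in T$. Let $B$ be the union of the others and let $V=-\dist(\cdot,B)$, so that $X=\Lambda\setminus B$. We show that $k_H=k_V=k$.

Use $(\mathbb P^1)^n$ with the walls $x_i\in\{0,\pm1,3,5,7,9,\infty\}$. Give the wall $x_i=0$ the number $i$. We always assign parity $0$ to the other walls, and we set $\chi_0=1$ by convention. For a face, let $I_0$ be the set of its numbered walls.

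The cubes $p_{l,a}+[-1,1]^n$ in use are disjoint, and $I_0\subseteq[l]$ at points of such a cube. Two of its boxes $T,T'$ can share a point only if $T\triangle T'\subseteq I_0\cup\{0\}$. Admissibility then requires $\sum_{i\in T\triangle T'}\chi_i$ to be even. So the only possible conditions are $\chi_{l-1}=\chi_l$ for $l=\max I_0$, and the conditions from the last cube. The latter involve only $\chi_{r-1},\chi_r,\chi_{r+1}$, and arise only if $I_0$ contains $r$ or $r+1$.

For $0\le s\le r-1$, say that a position has \emph{type} $s$ if $I_0=[s]$ and $\chi=1$ on $[s]$. Its index is nonzero. Suppose $s\le r-2$ and $I_0$ is enlarged to a set other than $[s]$ or $[s+1]$. Then $\max I_0\ge s+2$, and extension by zeros satisfies all conditions, now and after every further enlargement. The resulting index is $\infty$. If $k=2r$, a position of type $r-1$ has index at least $2$, since each point imposes at most one new condition and this can be met by the choice of $\chi_r$. Descending induction on faces now shows that every position of type $s$ has index at least $k-2s$.

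Conversely, pass through the faces $[1],[2],\dots,[r-1]$. The condition at $p_{l,4}$ shows that only the vector of ones avoids index $0$ along the way. For odd $k$, this vector has no admissible extension at $p_{r+1,4}$. For even $k$, the points $p_{r,4}$ and $p_{r,8}$ of the face $[r]$ require $\chi_r=1$ and $\chi_r=0$ respectively. So the index is at most $k$, and hence equals $k$.

For outer approximation take $V=\dist(\cdot,B)$, so that $K=B$. If $k=1$, then $k_O=1$ by \eqref{eq:kO}. If $k\ge2$, replace the part $X=[-1,0)\times[3,5]^{n-1}$ of $\Lambda$ by $X'=[-\frac12,0)\times[\frac72,\frac92]^{n-1}$. The conditions at the centres of the cubes are unchanged, so $k_O\le k$. The polynomials constructed for $X$ in Part 3 of the proof of Theorem~\ref{thm:main} are positive on $B$ and negative on $X'\cap\{x_1\le-e^{-L}\}$. Their negatives show that $k_O\ge k$. This proves the last assertion of Theorem~\ref{thm:main}.
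\end{ex}

\begin{ex}[Configuration space obstacles]\label{ex:mink}\upshape
Let $K\subset\R^2$ be the Minkowski sum of an obstacle and a closed disc of radius $\varrho$. Let $X$ be its interior, and let $\Lambda$ be a disc containing $K$ in its interior. Curves and points have infinite index, so $k_H=k_V=k_O$.

Suppose the obstacle is a convex polygon. Choose coordinates at a junction of an edge and an arc so that locally $X=\{x_2>u(x_1)\}$, with $u=0$ for $x_1\le0$ and $u\ge x_1^2/(2\varrho)$ for $x_1\ge0$. Two blow-ups give the chart $x=(y_1,y_1^2y_2)$, in which exactly one of the four small quadrants lies in $X$. No vector is admissible there, and blowing up the crossing again only permutes the quadrants. All three errors are therefore $\exp(-\Theta(d))$, although the boundary is $C^1$.

Suppose the obstacle is an ellipse with semi-axes $a\ne b$. The boundary of $K$ is a regular analytic curve. Its local equation divides $G$, so it is a unit times a monomial in every chart. Thus some vector is admissible at every point, and the index is at least $2$.

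The curve $u^2+v^2=1$, $s^2=b^2u^2+a^2v^2$ is irreducible, because the last expression has a simple zero on the complex circle. Its image under $(au+\varrho bu/s,\ bv+\varrho av/s)$ therefore lies on one wall. The part $s>0$ traces the boundary of $K$, and the part $s<0$ traces an infinite subset of its interior. Both parities on this wall have index $0$. All three errors are $\exp(-\Theta(d^2))$.
\end{ex}

\begin{ex}[Volume does not determine the Hausdorff order]\upshape
Let $K$ be a triangle in the plane $Z=\{x_3=0\}$, inside a ball in $\R^3$. The outer approximation $\{x_3^2\le0\}$ has volume error zero. At a vertex, exactly one quadrant of $Z$ lies in $K$. Hence $k_O=1$ and $E_O(d)=\exp(-\Theta(d))$.
\end{ex}

\section{Conclusion}

For semialgebraic data, the convergence theorems of~\cite{jones} can be replaced by matching upper and lower bounds. Apart from zero error at finite degree, exactly $2n-2$ orders are possible in $\R^n$, and a finite recursion selects among them. On a ball, an SOS program always achieves at least the slowest of these orders.

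Our results are asymptotic and the constants are not explicit. The polynomials we construct have a large dynamic range, and we have not tested Opt.~\eqref{opt} numerically. It remains open to find a convex program that attains the optimal exponent for every set.

\section{Appendix}

\subsection{Counterexample: Close Functions Give Slow Sublevel Sets}

\begin{cex}\label{cex}\upshape
Let $\Lambda$ be the unit disc and $V=\max(x_1,x_2)$. Suppose $J\in\R_d[x]$ satisfies $V\le J\le V+1$ on $\Lambda$. Bernstein's inequality bounds the second derivatives of $J$ by $Cd^2$ on the disc of radius $1/2$.

Let $z\in X_J$ with $s=\|z\|_\infty\le1/10$; note that $s>0$. At both points $z\pm2s(1,-1)$ we have $J\ge V\ge s$, while $J(z)<0$. The second difference gives $2s\le Cd^2s^2$. Thus $X_J$ misses a square of side $cd^{-2}$ at the corner, and
\[
D_H(X_J,X)\ge cd^{-2},\qquad D_V(X_J,X)\ge cd^{-4}.
\]
If instead $J\ge V$ and $\|J-V\|_{L^1}\le1$, Nikolskii's inequality gives $|J|\le Cd^4$, and the same argument applies with $d^6$ in place of $d^2$. In contrast, Opt.~\eqref{opt} has error $\exp(-\Theta(d))$ for this set.
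\end{cex}

\subsection{Rational Approximation}

\begin{lem}\label{lem:rat}
Fix $0<\eta<1$.
\begin{enumerate}
\item For each integer $\ell\ge1$ there is a square $P$ of a univariate polynomial, of degree at most $C\ell$ and with coefficients at most $e^{C\ell}$, such that $P(u)+P(-u)\ge e^{-C\ell^2}$ on $\R$. The function $S_\ell(u)=P(u)/(P(u)+P(-u))$ satisfies $|S_\ell'|\le e^{C\ell}$ on $\R$ and $S_\ell\ge1-\eta$ on $[2^{-\ell},1]$.
\item For $\kappa,d\ge1$ let $\Theta_\kappa(\rho)=\sum_{l=0}^de^{-l\kappa}/(\rho+e^{-2l\kappa})$. Then
\begin{equation}\label{eq:theta}
\begin{aligned}
\sqrt\rho\,\Theta_\kappa(\rho)&\le d&&(\rho\ge0),\\
\sqrt\rho\,\Theta_\kappa(\rho)&\ge e^{-\kappa}/2&&(e^{-2d\kappa}\le\rho\le1).
\end{aligned}
\end{equation}
On $[0,\infty)$, the function and its derivative are bounded by $e^{Cd\kappa}$, and the common denominator is at least $e^{-Cd^2\kappa}$. The numerator and denominator have coefficients at most $e^{Cd}$.
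\end{enumerate}
\end{lem}
\begin{proof}
Following Newman~\cite{new}, put $\nu(u)=\prod_{j=0}^{\ell-1}(u+2^{-j})$ and $P=\nu^{2q}$, where $9^{-q}\le\eta$. Then $P(u)+P(-u)\ge\nu(0)^{2q}$. For $u\ge0$, each factor of $\nu(-u)/\nu(u)$ has modulus at most $1$ and derivative of modulus at most $2^\ell$. If $2^{-j-1}\le u\le2^{-j}$, the $j$-th factor is at most $1/3$. Together with $S_\ell(u)+S_\ell(-u)=1$, this proves the first claim.

Each term of $\sqrt\rho\,\Theta_\kappa(\rho)$ equals $v/(1+v^2)\le1/2$, where $v=e^{l\kappa}\sqrt\rho$. In the stated range, some $l$ has $e^{-\kappa}\le v\le1$. The remaining bounds follow from $\rho+e^{-2l\kappa}\ge e^{-2d\kappa}$ and $e^{-l\kappa}\le1$.
\end{proof}

\subsection{Miscellaneous Results}

\begin{lem}[\L ojasiewicz inequalities; see {\cite[Sec.~2.6]{bcr}}]\label{lem:loj}
If $u,v$ are continuous semialgebraic functions on a compact semialgebraic set and $\{u=0\}\subseteq\{v=0\}$, then $|v|\le C|u|^\theta$. A semialgebraic function of $\delta>0$ that tends to zero with $\delta$ is $O(\delta^\theta)$. For a nonzero polynomial $G$, the part of a fixed ball on which $|G|\le\delta$ has measure $O(\delta^\theta)$.
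\end{lem}
The last statement follows from Fubini's theorem, after a linear change of variables that makes $G$ a constant multiple of a monic polynomial in one variable.

\begin{thm}[Hironaka; see {\cite[Ch.~3]{kol}}]\label{thm:res}
Let $Y$ be a projective variety over $\R$ and $Y^\circ$ a smooth dense open subset. There are a smooth projective variety over $\R$ and a morphism from it to $Y$ that is an isomorphism over $Y^\circ$, such that the preimage of $Y\setminus Y^\circ$ is a simple normal crossing divisor.
\end{thm}

\begin{thm}[{\cite[Ch.~2]{hay}, \cite{ry}}]\label{thm:val}
For $0<\lambda<1$ there is $C(\lambda)$ with the following property. If $u$ is holomorphic on $|\zeta|<2$ and takes no value more than $v$ times, then
\[
\max_{|\zeta|\le1}|u|\le C(\lambda)^v\max_{|\zeta|\le\lambda}|u|.
\]
\end{thm}

\begin{thm}[Markov--Luk\'acs; see \cite{pr}]\label{thm:ml}
A univariate polynomial of degree at most $2l+1$ that is nonnegative on $[a,b]$, with $a<b$, equals $(u-a)s_1(u)+(b-u)s_2(u)$ for SOS polynomials $s_1,s_2$ of degree at most $2l$.
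\end{thm}

\end{document}
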